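\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{The Optimal Error Floor of the Nonconvex Frank-Wolfe Method\\ under Inexact Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth nonconvex objectives and a $\delta$-oracle for the gradient, the Frank-Wolfe gap is known to fall at rate $\mathcal O(1/\sqrt K)$ to a floor of $2\delta$. We lower this floor on every compact convex set $S\subset\RR^d$ and keep the rate. The new floor is $\kappa(S)\delta$, where $\kappa(S)\in[1,2d/(d+1)]$ is an affine invariant of $S$, and the bound holds for the average gap. For every $S$ we prove that no randomized algorithm satisfies a bound of this form with a smaller constant. On $\ell_p$ and Schatten-$p$ balls, one rescaled linear minimization per step gives the floor $c_p\delta$, where $c_p$ is Franchetti's constant. In particular, the floor is halved on ellipsoids. Even visiting a point below the level $c_p\delta$ requires exponentially many queries in high dimension.
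\end{abstract}

\section{Introduction}\label{sec:intro}

The Frank-Wolfe method accesses its feasible set through a linear minimization oracle (LMO). With exact gradients it converges at rate $\mathcal O(1/K)$ on smooth convex problems \cite{Jaggi}, and it reaches stationarity at rate $\mathcal O(1/\sqrt K)$ on nonconvex ones \cite{LJ}. A persistent, adversarial gradient error adds a constant term to these bounds, which we call the error floor. This paper determines how small that term can be.

Let $S\subset\RR^d$ be compact and convex with Euclidean diameter $D>0$. Passing to the affine hull, we assume that $S$ has nonempty interior. We study
\[
f^*=\min_{x\in S}f(x),
\]
where $\nabla f$ is $L$-Lipschitz on $S$ in the Euclidean norm $\|\cdot\|$. Fix
\begin{equation}\label{eq:C}
C\ge\max\Big\{LD^2,\ D\sup_{x\in S}\|\nabla f(x)\|\Big\}.
\end{equation}
The Frank-Wolfe gap is $G(x)=\max_{y\in S}\ip{\nabla f(x)}{x-y}$. For $\delta>0$, a \emph{$\delta$-oracle} returns at each $x\in S$ a vector $g_\delta(x)$ with
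\begin{equation}\label{eq:oracle}
|\ip{\nabla f(x)-g_\delta(x)}{y-x}|\le\delta\qquad\text{for all }y\in S.
\end{equation}

Oracles of this type go back to d'Aspremont \cite{dA}. Freund and Grigas \cite[Prop.~5.1]{FG} observed that minimizing $\ip{g_\delta(x)}{\cdot}$ over $S$ solves the true linear subproblem to accuracy $2\delta$, and they derived a floor of $2\delta$ for convex $f$. For nonconvex $f$, Hu \cite{Hu} gave a step size rule for which
\begin{equation}\label{eq:Hu}
\min_{0\le k\le K}G(x^k)\le\sqrt{\frac{2C(f(x^0)-f^*)}{K+1}}+2\delta .
\end{equation}
Inexact nonconvex Frank-Wolfe variants have also been studied for bilevel problems \cite{PRSV}. To our knowledge, \eqref{eq:Hu} is the best nonconvex guarantee available under \eqref{eq:oracle}, even for the Euclidean ball.

Our approach is to replace the LMO point by a point of minimax regret against all gradients consistent with the oracle's answer. Minimax regret is a standard criterion in robust optimization; see Mastin, Jaillet and Chin \cite{MJC} for its treatment as a zero-sum game. The constant that results is an averaged relative of Ivanov's convex hull deviation constant of a normed space \cite{Ivanov}, for which bounds analogous to ours are known.

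We prove the following.
\begin{enumerate}[(i)]
\item \textbf{A lower floor on every set.} With a tuned constant step size, the term $2\delta$ in \eqref{eq:Hu} can be replaced by $\kappa(S)\delta$, where $1\le\kappa(S)\le 2d/(d+1)$. The minimum over the iterates can be replaced by their average (Theorem~\ref{thm:upper}).
\item \textbf{Optimality on every set.} For each fixed $S$, no randomized algorithm has a guarantee of this form for the expected gap of its output with a constant below $\kappa(S)$. For deterministic output the optimal constant is $2$ (Theorem~\ref{thm:lower}).
\item \textbf{One LMO call per step on norm balls.} For $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$, shrinking the LMO point toward the center gives a dimension-free floor $c_p\delta<2\delta$. For ellipsoids the floor is $\delta$ (Corollary~\ref{cor:balls}).
\item \textbf{Polynomial vs.\ exponential budgets.} On these balls $c_p$ is also optimal for the best iterate, among all algorithms with polynomial query complexity (Theorem~\ref{thm:exp}). With exponentially many queries the floor $\delta$ is attainable on every set (Proposition~\ref{prop:net}).
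\end{enumerate}
For general $S$, item (i) is a statement about gradient queries. We do not claim that its subproblem can always be solved with few LMO calls.

\section{Robust Linear Minimization with an Inexact Oracle}\label{sec:robust}

For $x\in S$ put
\[
h_x(u)=\max_{y\in S}\ip{u}{x-y},\qquad
E_x=\{e\in\RR^d:\ |\ip{e}{y-x}|\le1\ \text{ for all }y\in S\}.
\]
Then $G(x)=h_x(\nabla f(x))$, and \eqref{eq:oracle} says that $\nabla f(x)\in g_\delta(x)+\delta E_x$. The function $h_x$ is nonnegative and sublinear, and
\begin{equation}\label{eq:shift}
h_s(u)=h_x(u)-\ip{u}{x-s}\qquad(x,s\in S).
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(S)=\sup_{x\in S}\ \sup_{e}\ \EE\,h_x(e-\EE e),
\end{equation}
where $e$ ranges over random vectors with finitely many values, all in $E_x$. This number is invariant under invertible affine maps. If $S$ is the unit ball of a norm with dual norm $\|\cdot\|_*$, it equals the supremum of $\EE\|e-\EE e\|_*$ over $\|e\|_*\le1$.

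We call $s\in S$ \emph{$c$-robust} for $(x,g)$ if
\[
h_s(u)\le c\,\delta\qquad\text{for all }u\in g+\delta E_x .
\]
Such a point solves the linear subproblem to accuracy $c\delta$ for every gradient consistent with the answer $g$ at $x$. In this language, \cite[Prop.~5.1]{FG} says that the LMO point is $2$-robust.

\begin{prop}[Optimal accuracy transfer]\label{prop:kappa}
The number $\kappa(S)$ is the least $c$ for which every pair $(x,g)\in S\times\RR^d$ has a $c$-robust point. Moreover,
\[
1\le\kappa(S)\le\frac{2d}{d+1}.
\]
\end{prop}

\begin{proof}
Suppose that $c$-robust points always exist. Given $x$ and $e$ as in \eqref{eq:kappa}, let $s$ be $c$-robust for $(x,-\delta\EE e)$. The vector $u=\delta(e-\EE e)$ has mean zero, so \eqref{eq:shift} gives $\EE h_x(u)=\EE h_s(u)\le c\delta$. Hence $\kappa(S)\le c$.

Conversely, fix $(x,g)$ and vectors $u_i=g+\delta e_i$ with $e_i\in E_x$, $1\le i\le m$. For a probability vector $\lambda$ write $\bar u=\sum_i\lambda_iu_i$ and $\bar e=\sum_i\lambda_ie_i$. Each map $s\mapsto h_s(u_i)$ is affine. The minimax theorem, \eqref{eq:shift} and sublinearity give
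\begin{equation}\label{eq:minimax}
\min_{s\in S}\max_ih_s(u_i)
=\max_\lambda\Big[\sum_i\lambda_ih_x(u_i)-h_x(\bar u)\Big]
\le\delta\max_\lambda\sum_i\lambda_ih_x(e_i-\bar e).
\end{equation}
The right side is at most $\kappa(S)\delta$. So for $c=\kappa(S)$ the compact convex sets
\[
\{s\in S:h_s(u)\le c\delta\},\qquad u\in g+\delta E_x,
\]
have the finite intersection property. A common point is $\kappa(S)$-robust.

For the dimension bound we use Helly's theorem, as in the classical estimate of Jung's constant. Since $h_x(e_i-e_j)\le2$,
\[
\sum_i\lambda_ih_x(e_i-\bar e)\le\sum_{i\ne j}\lambda_i\lambda_jh_x(e_i-e_j)
\le2\Big(1-\sum_i\lambda_i^2\Big)\le2-\frac2m .
\]
By \eqref{eq:minimax} with $m=d+1$, any $d+1$ of the sets above intersect when $c=2d/(d+1)$. Hence all of them intersect, and $\kappa(S)\le2d/(d+1)$ by the first paragraph.

Finally, choose $e$ so that $\ip{e}{\cdot}$ maps $S$ onto an interval of length $2$, and choose $x\in S$ that is mapped to its midpoint. Then $\pm e\in E_x$ and $h_x(\pm e)=1$. A uniformly random sign gives $\kappa(S)\ge1$.
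\end{proof}

\begin{rem}[The subproblem]
Let $\|z\|_x=\max_{e\in E_x}\ip ez$, the norm with unit ball $\conv((S-x)\cup(x-S))$. Any solution of the convex problem
\[
\min_{s\in S}\ \max_{y\in S}\big\{\ip{g}{s-y}+\delta\|s-y\|_x\big\}
\]
is $\kappa(S)$-robust. Solving it uses no gradient queries. If $S$ is a polytope given by its vertices, it is a linear program of polynomial size.
\end{rem}

\section{Nonconvex Frank-Wolfe with the Optimal Error Floor}\label{sec:main}

\begin{algorithm}[H]
\caption{Frank-Wolfe with robust linear minimization}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in S$, error level $\delta$, constant $c\ge\kappa(S)$, step sizes $\alpha_k\in(0,1]$.
\For{$k=0,1,2,\ldots$}
\State Obtain $g_\delta(x^k)$ from the oracle.
\State Find a point $s^k$ that is $c$-robust for $(x^k,g_\delta(x^k))$.
\State Set $x^{k+1}=x^k+\alpha_k(s^k-x^k)$.
\EndFor
\end{algorithmic}
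\end{algorithm}

\begin{lem}[One-step estimate]\label{lem:step}
For every $k$,
\[
f(x^{k+1})\le f(x^k)-\alpha_k\big(G(x^k)-c\delta\big)+\tfrac12LD^2\alpha_k^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:shift} and robustness,
$\ip{\nabla f(x^k)}{x^k-s^k}=G(x^k)-h_{s^k}(\nabla f(x^k))\ge G(x^k)-c\delta$.
Insert this and $\|s^k-x^k\|\le D$ in the smoothness inequality.
\end{proof}

\begin{theorem}[Nonconvex Frank-Wolfe with floor $\kappa(S)\delta$]\label{thm:upper}
Assume \eqref{eq:C} and \eqref{eq:oracle}, and run Algorithm~\ref{alg} with any $c\ge\kappa(S)$.
\begin{enumerate}[(a)]
\item Let $\Delta>0$ satisfy $\Delta\ge f(x^0)-f^*$, and take $\alpha_k=\min\{1,\sqrt{2\Delta/(C(K+1))}\}$. Then
\begin{equation}\label{eq:main}
\min_{0\le k\le K}G(x^k)\ \le\ \frac1{K+1}\sum_{k=0}^KG(x^k)\ \le\ \sqrt{\frac{2C\Delta}{K+1}}+c\,\delta .
\end{equation}
\item Let $c\delta<\varepsilon\le C$, and take $\alpha_k=(\varepsilon-c\delta)/C$. The average gap is at most $\varepsilon$ as soon as
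\[
K+1\ge\frac{2C(f(x^0)-f^*)}{(\varepsilon-c\delta)^2}.
\]
\item Take $\alpha_k=1/\sqrt{k+1}$. For every $K$, the average gap is at most $2C/\sqrt{K+1}+c\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~A. The step size in (a) depends on $K$ and $\Delta$, which the rule of \cite{Hu} does not need. The step sizes in (b) and (c) depend on neither.

\begin{eg}[The earlier rule stalls at $2\delta$]
The step size in \cite{Hu} is $(h_x(g_\delta(x))-\delta)_+/C$. On the Euclidean unit ball take $f(x)=2\delta x_1$, $x^0=0$ and $g_\delta(0)=(\delta,0,\dots,0)$. That step size is zero, so the gap stays at $2\delta$ forever. We show in Section~\ref{sec:balls} that $\kappa(S)=1$ for this set.
\end{eg}

\begin{rem}[Convex objectives]
If $f$ is convex, then $G(x)\ge f(x)-f^*$. By Lemma~\ref{lem:step}, the numbers $a_k=f(x^k)-f^*-c\delta$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+LD^2\alpha_k^2/2$. With $\alpha_k=2/(k+2)$, induction gives $f(x^k)-f^*\le2LD^2/(k+2)+c\delta$ for $k\ge1$. The floor $2\delta$ of \cite{FG} therefore improves in the same way.
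\end{rem}

We now show that $\kappa(S)$ cannot be lowered for any $S$. An \emph{$N$-query algorithm} receives $S$, $\delta$ and data $(x^0,L,C,\Delta)$. It queries the $\delta$-oracle at $N$ adaptively chosen points of $S$ and outputs a point $\hat x\in S$. It has no other access to $f$, and its computation is unrestricted. We call $f$ \emph{admissible} if it is $L$-smooth, satisfies \eqref{eq:C}, and has $f(x^0)-f^*\le\Delta$.

\begin{theorem}[Optimality on every set]\label{thm:lower}
Fix $S$ and $\eta\in(0,1)$.
\begin{enumerate}[(a)]
\item There is $B=B(S,\eta)$ with the following property. For every $\delta>0$ and every $N$ there are data with $C\Delta\le B\delta^2$ such that each randomized $N$-query algorithm has
\[
\EE\,G(\hat x)\ge(\kappa(S)-\eta)\,\delta
\]
for some admissible $f$ and some $\delta$-oracle.
\item For deterministic algorithms the same holds with $2$ in place of $\kappa(S)$.
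\end{enumerate}
\end{theorem}

The proof is in Appendix~B.

\begin{cor}[The exact floor]\label{cor:exact}
For every $S$, the number $\kappa(S)$ is the least $c$ for which there are a constant $A=A(S)$ and randomized $N$-query algorithms that always guarantee
\[
\EE\,G(\hat x)\le A\sqrt{C\Delta/N}+c\,\delta .
\]
\end{cor}

\begin{proof}
By \eqref{eq:main}, a uniformly random iterate attains $c=\kappa(S)$ with $A=\sqrt2$. Conversely, Theorem~\ref{thm:lower}(a) gives $\kappa(S)-\eta\le A\sqrt{B/N}+c$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

Part (b) of Theorem~\ref{thm:lower} explains the constant in \eqref{eq:Hu}. The proof in \cite{Hu} identifies a good iterate deterministically, as the one with the smallest approximate gap. No such argument can give a constant below $2$.

\section{A projection-free guarantee on \texorpdfstring{$\ell_p$}{lp} and Schatten balls}\label{sec:balls}

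For $p\in[1,\infty]$ let $q$ be the conjugate exponent. Let $c_p$ be the least constant such that $\|X-\EE X\|_p\le c_p\|X\|_p$ for all real random variables $X$. Then $c_p=c_q$, $c_1=c_\infty=2$ and $1\le c_p\le2^{|1-2/p|}$. For $1<p<\infty$, Franchetti \cite{Franchetti} proved that
\[
c_p=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q};
\]
see \cite{SS} for these facts. For example, $c_2=1$, $c_3=1.0957\ldots$ and $c_4=1.2115\ldots$

Fix $1<p<\infty$. In this section $S$ is the unit ball of a norm $\|\cdot\|_S$, with dual norm $\|\cdot\|_*$, such that
\begin{equation}\label{eq:planes}
\text{the span of any two vectors embeds linearly and isometrically in some }L_p(\mu).
\end{equation}
This holds for $\ell_p$ balls, and for centered ellipsoids with $p=2$. It holds for Schatten-$p$ balls by a theorem of Hein\"avaara \cite[Cor.~1.5]{Heinavaara}. Put
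\[
\psi(t)=c_p^p|t|^p-|t-1|^p,\qquad
\beta_p=\inf_{t>1}\frac{\psi(t)}{t-1},\qquad
\tau_p=\frac{\beta_p}{p\,c_p^{p-1}} .
\]
For $p=2$ we have $\beta_2=2$ and $\tau_2=1$.

\begin{lem}[Scalar inequality]\label{lem:scalar}
We have $\beta_p\ge1$, and for all real $a$ and $y$,
\[
|y-a|^p+\beta_p\operatorname{sign}(a)|a|^{p-1}(y-a)\le c_p^p|y|^p .
\]
\end{lem}

\begin{proof}
Let $t_-<1<t_+$, and let $X$ take these two values with mean $1$. The definition of $c_p$ gives $\EE\psi(X)\ge0$, that is,
\[
\frac{\psi(t_-)}{t_--1}\le\frac{\psi(t_+)}{t_+-1}.
\]
Together with $\psi(1)\ge0$, this shows that $\psi(t)\ge\beta_p(t-1)$ for all $t$. Taking $t_-=0$ gives $\beta_p\ge1$. For $a\neq0$, set $t=y/a$ and multiply by $|a|^p$. For $a=0$, use $c_p\ge1$.
\end{proof}

\begin{theorem}[Shrinking the LMO point]\label{thm:shrink}
Assume \eqref{eq:planes}. Let $v\in\arg\min_{y\in S}\ip gy$ and
\begin{equation}\label{eq:shrink}
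s=\lambda v,\qquad
\lambda=\min\Big\{1,\ \Big(\frac{\|g\|_*}{\tau_p\delta}\Big)^{1/(p-1)}\Big\}.
\end{equation}
Then $s$ is $c_p$-robust for $(x,g)$ for every $x\in S$. In particular, $\kappa(S)\le c_p$.
\end{theorem}

\begin{proof}
Since $S=-S$, we have $\max_{y\in S}|\ip e{y-x}|=\|e\|_*+|\ip ex|$. So $E_x$ lies in the dual unit ball, and it suffices to show that
\begin{equation}\label{eq:goal}
\ip g{s-y}+\delta\|s-y\|_S\le c_p\delta\qquad\text{for all }y\in S.
\end{equation}
If $g=0$, then $s=0$ and this is clear. Otherwise put $j=-g/\|g\|_*$, so that $\ip jv=\|v\|_S=1$.

Fix $y\in S$ and identify the span of $v$ and $y$ with a subspace of $L_p(\mu)$. By Hahn-Banach, the restriction of $j$ to this span extends to a functional of norm one on $L_p(\mu)$. By the equality case of H\"older's inequality, the extension is $\operatorname{sign}(v)|v|^{p-1}$. Integrating Lemma~\ref{lem:scalar} with $a=\lambda v$ therefore gives
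\[
\|y-s\|_S^p+\beta_p\lambda^{p-1}\big(\ip jy-\lambda\big)\le c_p^p .
\]
The tangent inequality $r^p\ge c_p^p+pc_p^{p-1}(r-c_p)$ turns this into
\begin{equation}\label{eq:tangent}
\|y-s\|_S+\tau_p\lambda^{p-1}\big(\ip jy-\lambda\big)\le c_p .
\end{equation}
Now $\ip g{s-y}=\|g\|_*(\ip jy-\lambda)$. If $\|g\|_*\le\tau_p\delta$, then $\|g\|_*=\delta\tau_p\lambda^{p-1}$, and \eqref{eq:goal} is \eqref{eq:tangent} multiplied by $\delta$. If $\|g\|_*>\tau_p\delta$, then $\lambda=1$ and $\ip jy-1\le0$. Hence $\ip g{s-y}\le\delta\tau_p(\ip jy-1)$, and \eqref{eq:goal} follows again.
\end{proof}

\begin{cor}[One LMO call per step]\label{cor:balls}
Under \eqref{eq:planes}, Algorithm~\ref{alg} with the rule \eqref{eq:shrink} uses one gradient query and one LMO call per step, and Theorem~\ref{thm:upper} holds with $c=c_p<2$. Every ellipsoid has $\kappa(S)=1$.
\end{cor}

\begin{proof}
The LMO call also supplies $\|g\|_*=-\ip gv$. For ellipsoids, combine $c_2=1$ with Proposition~\ref{prop:kappa}.
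\end{proof}

\section{Polynomial vs.\ Exponential Query Budgets}\label{sec:budget}

Theorem~\ref{thm:lower} has two limitations. It concerns the output point, whereas \eqref{eq:Hu} concerns the best iterate. Also, its instances keep $C\Delta/\delta^2$ bounded but let $C/\delta$ grow with $N$. On high-dimensional $\ell_p$ balls we can remove both.

\begin{theorem}[Lower bound for the best iterate]\label{thm:exp}
Let $p\in[1,\infty]$ and $\eta\in(0,1)$. There are $b>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $\delta>0$. Let $S$ be the unit ball of $\ell_p^d$, let $x^0\in S$, and set $C=\Delta=d^{10}\delta$ and $L=C/D^2$. For every randomized algorithm with $N\le e^{bd}$ queries, there are an admissible $f$ and a $\delta$-oracle such that, with probability at least $1/3$, every queried point $x$ satisfies
\[
G(x)>(c_p-\eta)\,\delta .
\]
\end{theorem}

The proof, in Appendix~C, is a reduction from the query complexity of Brouwer fixed points \cite{HPV,Babichenko}. Fixed point hardness has recently been used for min-max problems as well \cite{BCCH}. Here the problem is pure minimization, and the oracle error is what allows a hard vector field to be embedded.

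An exponential budget does suffice to pass below $\kappa(S)\delta$ when $\kappa(S)>1$.

\begin{prop}[Floor $\delta$ at exponential cost]\label{prop:net}
For every $S$ and $\rho\in(0,1]$, at most $(3/\rho)^d$ queries determine a point $x\in S$ with $G(x)\le\delta+\rho(2\delta+LD^2)$.
\end{prop}

\begin{proof}
Use the norm with unit ball $S-S$, and take a maximal set $\{y_i\}\subset S$ with mutual distances at least $\rho$. By comparing volumes, it has at most $(3/\rho)^d$ points. The open balls of radius $\rho$ around them cover $S$. Let $\{\pi_i\}$ be a continuous partition of unity subordinate to this cover, and put $\hat g(x)=\sum_i\pi_i(x)g_\delta(y_i)$.

Brouwer's theorem gives a point $x=\operatorname{Proj}_S(x-\hat g(x))$, so $\ip{\hat g(x)}{x-y}\le0$ for all $y\in S$. If $\pi_i(x)>0$, then $x-y_i\in\rho(S-S)$. With $e_i=\nabla f(y_i)-g_\delta(y_i)$ we get
\[
\ip{\nabla f(x)-g_\delta(y_i)}{x-y}\le\rho LD^2+\ip{e_i}{y_i-y}+\ip{e_i}{x-y_i}\le\rho LD^2+\delta+2\rho\delta .
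\]
Average these inequalities with the weights $\pi_i(x)$.
\end{proof}

\paragraph{Discussion.}
Theorems~\ref{thm:upper}, \ref{thm:shrink} and~\ref{thm:exp} imply that $\kappa$ of the $\ell_p^d$ ball tends to $c_p$ as $d\to\infty$. For the instances of Theorem~\ref{thm:exp} and a fixed $c$, reaching gap $c\delta$ takes polynomially many queries if $c>c_p$. It takes between $e^{\Omega(d)}$ and $e^{\mathcal O(d\log d)}$ queries if $1<c<c_p$.

The lower bound extends to other sets. If a linear map $\Pi$ takes $S'$ onto the $\ell_p^d$ ball, then $f\circ\Pi$ with the oracle $\Pi^\top g_\delta(\Pi x)$ has the same gaps and the same error level. Taking the diagonal of a matrix covers the Schatten-$p$ balls. The simplex with $2d$ vertices maps onto the $\ell_1^d$ ball. So the constant $2$ is asymptotically optimal on simplices, cubes, $\ell_1$ balls, and nuclear and spectral norm balls.

\section{Conclusion}

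The factor $2$ in the error floor of nonconvex Frank-Wolfe can be replaced by $\kappa(S)<2$ on every compact convex set. For the expected gap at rate $\sqrt{C\Delta/K}$, this constant is optimal for each set and among all algorithms. On $\ell_p$ and Schatten balls, a scalar rescaling of the LMO point attains the optimal dimension-free floor. It remains open which other sets admit efficient $\kappa(S)$-robust points, and what the exact best-iterate floor is for a fixed set.

\appendix

\section*{Appendix A. Proof of Theorem~\ref{thm:upper}}

Write $\Delta_k=f(x^k)-f^*$. By \eqref{eq:C}, $0\le\Delta_k\le C$ and $G(x^k)\le C$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^K\big(G(x^k)-c\delta\big)\le\sum_{k=0}^K\frac{\Delta_k-\Delta_{k+1}}{\alpha_k}+\frac C2\sum_{k=0}^K\alpha_k .
\end{equation}
For a constant step $\alpha$, the average gap is therefore at most
\[
c\delta+\frac{\Delta_0}{\alpha(K+1)}+\frac{C\alpha}2 .
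\]
Substituting the stated steps proves (b), and it proves (a) when $2\Delta\le C(K+1)$. If $2\Delta>C(K+1)$, the square root in \eqref{eq:main} exceeds $C$, so (a) holds trivially.

For (c), the sequence $1/\alpha_k$ is increasing. Summation by parts bounds the first sum on the right of \eqref{eq:sum} by $C/\alpha_K=C\sqrt{K+1}$. The second term is also at most $C\sqrt{K+1}$. \qed

\section*{Appendix B. Proof of Theorem~\ref{thm:lower}}

By scaling $f$, assume $\delta=1$. Put $\epsilon=\eta/3$ and $\kappa=\kappa(S)$. The hard function oscillates rapidly inside a small ball, where the oracle is constant, and it is a steep cone outside. Its transition region is a thin shell of random radius. Steps 1--4 prove (a).

\paragraph{Step 1: an interior base point.}
Choose $x$ and $e$ as in \eqref{eq:kappa} with $\EE h_x(e-\EE e)>\kappa-\epsilon$. By \eqref{eq:shift}, this expectation does not depend on the base point of $h$. Let $\bar x=(1-t)x+ty$, where $y$ is interior to $S$ and $t\in(0,1)$. Then $\bar x$ is interior, and $|\ip e{z-\bar x}|\le1+t$ for $z\in S$.

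Take $t$ small, replace $e$ by $e/(1+2t)$, and translate so that $\bar x=0$. Now $\EE h_0(e-\EE e)>\kappa-\epsilon$, and $\max_{z\in S}|\ip ez|<1$ for each of the finitely many values of $e$. Hence there is $r>0$ such that, whenever $\|x\|\le r$, we have $x\in S$ and all values of $e$ lie in $E_x$. Put $g_0=-\EE e$ and $u=g_0+e$, and let $U$ be the convex hull of the values of $u$. Then $0\in U$ and
\begin{equation}\label{eq:valid}
U\subset g_0+E_x\qquad\text{whenever }\|x\|\le r .
\end{equation}

\paragraph{Step 2: a periodic function with gradients in $U$.}
We use the pyramid construction from the calculus of variations \cite{Cellina}. Among mean-zero laws supported on the values of $u$, maximize the expectation of $h_0$. A basic optimal solution of this linear program has positive weights $\lambda_0,\dots,\lambda_m$ on affinely independent vectors $u_0,\dots,u_m$, with
\[
\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_ih_0(u_i)>\kappa-\epsilon>0 .
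\]
In particular $m\ge1$. On the $m$-dimensional space $V$ spanned by the $u_i$, let
\[
\pi(z)=\big(1+\min_i\ip{u_i}z\big)_+ .
\]
Its support $T$ is a compact simplex with nonempty interior in $V$. Almost everywhere on $T$, the gradient $\nabla\pi$ is one of the $u_i$, and $\int_T\nabla\pi=0$. By uniqueness of barycentric coordinates, $\nabla\pi=u_i$ on a fraction $\lambda_i$ of $T$.

Let $Q$ be a unit cube in $V$. By Vitali's covering theorem, finitely many disjoint sets $z_j+r_jT\subset Q$ cover a fraction of $Q$ as close to one as we wish. Extend $\sum_jr_j\pi((z-z_j)/r_j)$ periodically from $Q$ to $V$, and mollify it. Mollification keeps the gradient in the convex set $U$ and changes it arbitrarily little in $L_1(Q)$. Composing with the orthogonal projection onto $V$, we obtain a smooth $\varphi:\RR^d\to\RR$ that is bounded together with its derivatives. It satisfies $\nabla\varphi\in U$, and $\EE h_0(\nabla\varphi(\theta))>\kappa-\epsilon$ for $\theta$ uniform on $Q$.

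By periodicity, $\nabla\varphi(y+\theta)$ has mean zero and its law does not depend on $y$. So \eqref{eq:shift} gives
\begin{equation}\label{eq:mean}
\EE_\theta\,h_x\big(\nabla\varphi(y+\theta)\big)>\kappa-\epsilon\qquad\text{for all }x\in S,\ y\in\RR^d .
\end{equation}

\paragraph{Step 3: the instance.}
Fix a smooth $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and let $H(t)=\int_0^t(1-\chi)$. Put $\rho=\epsilon r2^{-N-3}$. Let $R$ be uniform on $[r/2,r]$ and independent of $\theta$. Define
\[
f(x)=\rho\,\chi(t(x))\,\varphi(x/\rho+\theta)+\frac{4\rho}r\,H(t(x)),
\qquad t(x)=\frac{\|x\|-R}\rho .
\]
Where $t(x)\ge0$, we have $\|\nabla t\|=1/\rho$ and $\|\nabla^2t\|\le2/(\rho r)\le1/\rho^2$. Since $H\ge0$ and $H(t(0))=0$, there is a constant $B_1$, independent of $N$, $R$ and $\theta$, such that
\[
\|\nabla f\|\le B_1,\qquad\|\nabla^2f\|\le B_1/\rho,\qquad f(0)-f^*\le B_1\rho .
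\]
As $\rho\le D$, the function $f$ is admissible for $x^0=0$, $L=B_1/\rho$, $C=LD^2$ and $\Delta=B_1\rho$. These data satisfy $C\Delta=B_1^2D^2=:B$.

The oracle returns $g_0$ when $\|x\|\le R$, and it returns $\nabla f(x)$ otherwise. For $\|x\|\le R$ we have $\nabla f(x)=\nabla\varphi(x/\rho+\theta)\in U$, so the oracle is valid by \eqref{eq:valid}. For $\|x\|\ge R+\rho$ we have
\begin{equation}\label{eq:outside}
\nabla f(x)=\frac{4x}{r\|x\|},\qquad G(x)\ge\ip{\nabla f(x)}x\ge2 .
\end{equation}

\paragraph{Step 4: the shell is missed.}
Fix the algorithm's random seed. Consider all runs in which each query $x$ is answered by $g_0$ or, if $x\ne0$, by $4x/(r\|x\|)$. These runs form a binary tree. Their queries and outputs make up a set $Z$ of fewer than $2^{N+1}$ points, and $Z$ does not depend on $(R,\theta)$. Call $R$ \emph{good} if no point of $Z$ has norm in $(R,R+\rho)$. The probability that $R$ is not good is at most $2^{N+1}\rho/(r/2)=\epsilon/2$.

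For good $R$, induction on the queries shows that the actual run follows a branch of the tree determined by $R$ alone. Thus $\hat x$ does not depend on $\theta$. If $\|\hat x\|\le R$, then $\EE_\theta G(\hat x)>\kappa-\epsilon$ by \eqref{eq:mean}. Otherwise $G(\hat x)\ge2$ by \eqref{eq:outside}. Averaging over $R$, $\theta$ and the seed, and using $G\ge0$, we get
\[
\EE\,G(\hat x)\ge(1-\epsilon/2)(\kappa-\epsilon)\ge\kappa-\eta .
\]
Some fixed pair $(R,\theta)$ gives at least this value, which proves (a).

\paragraph{Step 5: deterministic algorithms.}
Translate so that $0$ is interior to $S$. Choose a vector $e$ with $1-\epsilon<h_0(e)=\max_{z\in S}|\ip ez|<1$. Then choose $r>0$ so that $x\in S$, $e\in E_x$ and $h_x(e)\ge1-\epsilon$ whenever $\|x\|\le r$.

Let $\Phi:\RR\to\RR$ be smooth and periodic, with $-\epsilon\le\Phi'\le2-\epsilon$ and $\Phi'(0)=2-\epsilon$. Put $\varphi(y)=\Phi(\ip ey)$, $g_0=(1-\epsilon)e$ and $U=g_0+[-1,1]e$. Then $\nabla\varphi\in U$ and \eqref{eq:valid} holds, so Step 3 applies for every $\theta\in\RR^d$.

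As in Step 4, fix a good $R$, so that $\hat x$ does not depend on $\theta$. Take $\theta=-\hat x/\rho$. Either \eqref{eq:outside} applies at $\hat x$, or $\|\hat x\|\le R$ and $G(\hat x)=(2-\epsilon)h_{\hat x}(e)\ge2-\eta$. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:exp}}

We use two published results.
\begin{enumerate}[({F}1)]
\item (Babichenko \cite{Babichenko}, extending \cite{HPV} to randomized algorithms.) There are absolute constants $\Lambda,a_0>0$ and $\epsilon_0\in(0,1)$ such that the following holds for large $n$. For every randomized algorithm making at most $2^{a_0n}$ evaluations, there is a map $F:[0,1]^n\to[0,1]^n$, $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, on which the algorithm finds $z$ with $\|F(z)-z\|_\infty\le\epsilon_0$ with probability at most $1/2$.
\item (Kashin \cite{Kashin}.) There is an absolute constant $a\in(0,1]$ such that, for $d\ge2$ and $n=\lfloor d/2\rfloor$, some linear map $A:\RR^n\to\RR^d$ satisfies $\|Az\|=\sqrt d\,\|z\|$ and $\|Az\|_1\ge ad\,\|z\|$ for all $z$.
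\end{enumerate}
Assume $\delta=1$, and put $\epsilon=\eta/7$, $n=\lfloor d/2\rfloor$ and $\gamma=a^3\epsilon_0/16$. Constants in $\mathcal O(\cdot)$ depend only on $p$ and $\eta$, and $d$ is large.

\paragraph{Step 1: a scalar profile.}
There is a nonzero smooth $1$-periodic function $X$ with $\|X-\int_0^1X\|_q\ge(c_p-\epsilon)\|X\|_q$ in $L_q[0,1]$. For $q<\infty$ this follows from $c_p=c_q$ and density. For $q=\infty$, take $X$ with range $[-1,1]$ and equal to $-1$ outside a short interval.

Let $\xi=X-\int_0^1X$, and let $m$ minimize $t\mapsto\|\xi-t\|_q$. After changing sign and scaling,
\[
m\ge0,\qquad\|\xi-m\|_q=1-2\epsilon,\qquad\|\xi\|_q\ge(c_p-\epsilon)(1-2\epsilon)\ge c_p-5\epsilon .
\]
The convex function $t\mapsto\|\xi+t\|_q$ is minimized at $-m\le0$. Hence $\|\xi+t\|_q\ge\|\xi\|_q$ for $t\ge0$.

Suppose that $W\in[-1,1]^d$ has at least $\gamma d$ coordinates of modulus one, and let $w=W/\|W\|_q$. Let $t_1,\dots,t_d\ge0$. Let $\xi_1,\dots,\xi_d$ be the values of $\xi$ at independent uniform points of $[0,1]$. We claim that, for some $b_1=b_1(p,\eta)>0$, with probability at least $1-2e^{-b_1d}$,
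\begin{equation}\label{eq:conc}
\big\|(w_j(\xi_j-m))_j\big\|_q\le1-\epsilon,\qquad
\big\|(w_j(\xi_j+t_j))_j\big\|_q\ge c_p-6\epsilon .
\end{equation}

Let $q<\infty$. Replacing $t_j$ by $\min\{t_j,\|\xi\|_\infty\}$ can only decrease $|\xi_j+t_j|$, so assume $t_j\le\|\xi\|_\infty$. The $q$-th powers of the two norms are weighted averages of independent, uniformly bounded variables. Their means are $(1-2\epsilon)^q$ and at least $(c_p-5\epsilon)^q$. The weights $|w_j|^q$ sum to one and are at most $1/(\gamma d)$. Hoeffding's inequality gives the claim.

Let $q=\infty$. The first bound always holds. Since $m=(\max\xi+\min\xi)/2\ge0$, we have $\max\xi=\|\xi\|_\infty$. The second bound holds if $\xi_j\ge\max\xi-\epsilon$ for some $j$ with $|w_j|=1$. This fails with exponentially small probability.

\paragraph{Step 2: a hard field with many large coordinates.}
Give $\RR^d$ the metric $\varrho(y,y')=d^{-1}\sum_j\min\{|y_j-y_j'|,1\}$. By (F2) and Cauchy-Schwarz, at least $a^2d/4$ coordinates of $Az$ have modulus at least $a\|z\|/2$. Therefore
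\[
\varrho(Az,Az')\ge\frac{a^3}8\|z-z'\|_\infty\qquad(z,z'\in[0,1]^n).
\]
Define $T:\RR^d\to[0,1]^n$ by McShane's extension formula,
\[
T(y)_i=\min\Big\{1,\ \min_{z\in[0,1]^n}\big(z_i+8a^{-3}\varrho(y,Az)\big)\Big\}.
\]
Then $T(Az)=z$ on $[0,1]^n$, and $\|T(y)-T(y')\|_\infty\le8a^{-3}\varrho(y,y')$.

Given $F$ as in (F1), put
\[
z(x)=T(d^3x),\qquad V(x)=d^3x-AF(z(x)).
\]
Let $W(x)$ be $V(x)/\gamma$ with each coordinate clipped to $[-1,1]$. Call $x$ a \emph{solution} if $\|F(z(x))-z(x)\|_\infty\le\epsilon_0$. The field $W$ has two properties.
\begin{enumerate}[({W}1)]
\item If $x$ is not a solution, then $|W_j(x)|=1$ for at least $\gamma d$ indices. Indeed, the Lipschitz bound on $T$ gives $\varrho(V(x),0)\ge(a^3/8)\|z(x)-F(z(x))\|_\infty>2\gamma$.
\item If $|x_j|>d^{-2}$, then $W_j(x)$ is nonzero and has the sign of $x_j$. Indeed, $\|AF(z)\|_\infty\le\sqrt{dn}\le d$.
\end{enumerate}
Set
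\[
w(x)=\min\{1,(3-d^2\|x\|_\infty)_+\}\ \frac{W(x)}{\max\{1,\|W(x)\|_q\}} .
\]
Then $\|w(x)\|_q\le1$, and $w(x)$ can be computed from one evaluation of $F$. Since $\|Az\|_\infty\le d\|z\|_\infty$, the maps $V$ and $W$ are $\mathcal O(d^4)$-Lipschitz in $\|\cdot\|_\infty$. Hence each $w_j$ is $\mathcal O(d^5)$-Lipschitz.

\paragraph{Step 3: the objective.}
Let $\bar w(x)=\EE\,w(x+d^{-8}Z)$, where $Z$ is standard Gaussian. Then
\[
|\bar w_j|\le1,\qquad|\bar w_j-w_j|=\mathcal O(d^{-2}),\qquad
\|\nabla\bar w_j\|=\mathcal O(d^5),\qquad\|\nabla^2\bar w_j\|=\mathcal O(d^{13}).
\]
Let $\Phi$ be a primitive of $\xi$. It is periodic because $\xi$ has mean zero. For $\theta$ uniform on $[0,1]^d$ define
\[
f(x)=P(x)+d^{-8}\sum_{j=1}^d\bar w_j(x)\,\Phi(d^8x_j+\theta_j),
\qquad P(x)=d^5\sum_{j=1}^d(|x_j|-d^{-2})_+^2 .
\]
Write $\xi_j=\xi(d^8x_j+\theta_j)$. Then
\begin{equation}\label{eq:grad}
\partial_jf(x)=\partial_jP(x)+w_j(x)\xi_j+r_j,
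\end{equation}
where
\[
r_j=(\bar w_j-w_j)\xi_j+d^{-8}\sum_i\partial_j\bar w_i\,\Phi(d^8x_i+\theta_i)=\mathcal O(d^{-2}).
\]
Thus $\|r\|_q=\mathcal O(1/d)$.

The gradient of $P$ is $2d^5$-Lipschitz. The Hessian of $f-P$ is a diagonal matrix of norm $\mathcal O(d^8)$ plus terms of total norm $\mathcal O(d^6)$. Also $D\le2\sqrt d$, and $\|\nabla f\|=\mathcal O(d^{11/2})$ on $S$. So $f$ is $(C/D^2)$-smooth and satisfies \eqref{eq:C} with $C=d^{10}$. This implies $f(x^0)-f^*\le C$, so $f$ is admissible.

\paragraph{Step 4: an oracle that hides $\theta$.}
Put $g_0(x)=\nabla P(x)+m\,w(x)$. The oracle returns $g_0(x)$ if this vector satisfies \eqref{eq:oracle}, and it returns $\nabla f(x)$ otherwise. It is therefore always valid.

Fix $x\in S$ that is not a solution. We claim that, with probability at least $1-2e^{-b_1d}$ over $\theta$,
\begin{equation}\label{eq:event}
\text{the oracle returns }g_0(x)\quad\text{and}\quad G(x)>c_p-\eta .
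\end{equation}
By (W2), we can write $\partial_jP(x)=t_jW_j(x)/\|W(x)\|_q$ with $t_j\ge0$. By (W1), the event \eqref{eq:conc} for $W(x)$ and these $t_j$ has the stated probability. We work on this event.

The error $e=\nabla f(x)-g_0(x)$ has coordinates $w_j(x)(\xi_j-m)+r_j$. Condition \eqref{eq:oracle} holds if $(1+\|x\|_p)\|e\|_q\le1$. If $\|x\|_\infty\ge3d^{-2}$, then $w(x)=0$ and this product is $\mathcal O(1/d)$. Otherwise $\|x\|_p\le3/d$, and the product is at most $(1+3/d)(1-\epsilon+\mathcal O(1/d))\le1$.

For the gap, suppose first that $\|x\|_\infty\ge2d^{-2}$. Then \eqref{eq:grad} gives
\[
G(x)\ge\ip{\nabla f(x)}x\ge\ip{\nabla P(x)}x-\mathcal O(1)\ge4d-\mathcal O(1)>2 .
\]
Otherwise $w(x)=W(x)/\|W(x)\|_q$, so $\partial_jf(x)=w_j(x)(\xi_j+t_j)+r_j$. Hence
\[
G(x)=\|\nabla f(x)\|_q+\ip{\nabla f(x)}x\ge(1-2/d)\big(c_p-6\epsilon-\mathcal O(1/d)\big)>c_p-\eta .
\]
This proves \eqref{eq:event}.

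\paragraph{Step 5: the reduction.}
Take $0<b<\min\{b_1,(a_0\log2)/3\}$. Simulate the given algorithm, answering every query by $g_0$. The simulation evaluates $F$ at most $N\le2^{a_0n}$ times. If it queries a solution $x$, it has found the approximate fixed point $z(x)$. By (F1), there is a map $F$ for which, with probability at least $1/2$, no simulated query is a solution. Fix this $F$.

The simulated queries are independent of $\theta$. By a union bound, \eqref{eq:event} holds at all of them with probability at least $1/2-2Ne^{-b_1d}\ge1/3$. On this event, induction on the queries shows that the run with the actual oracle coincides with the simulation. Averaging over $\theta$ yields a fixed $\theta$ for which the probability is still at least $1/3$. \qed

\end{document}
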